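# The sharp sampling condition for estimating the noise of partially observed linear SDEs

Claude

*Autonomous unpublished manuscript*

**Abstract.** A stationary Ornstein–Uhlenbeck process of dimension at most $d_n$ is hidden in the drift of a scalar process, which is observed $n$ times with step $h\to0$, $nh\to\infty$. The coefficients are unknown, but satisfy known norm and stability bounds that do not depend on the dimension. We show that the observation noise variance can be estimated uniformly with full efficiency if and only if $h\min(d_n,\log n)\to0$, and at rate $\sqrt n$ if and only if this quantity is bounded. When the drift matrix is symmetric, or when $d_n=o(\log n)$, we find the exact minimax constant in the critical regime and the logarithmic asymptotics of the risk beyond it.

## 1 Introduction

Let $W^1$ and $W^2$ be independent Wiener processes of dimensions $d_1$ and $d_2$, and let
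$$dX_t=-aX_t\,dt+b\,dW^1_t,\qquad dY_t=cX_t\,dt+\sigma\,dW^2_t .\tag{1.1}$$
The state $X$ is hidden, and the data are $Y_0,Y_h,\dots,Y_{nh}$.

Kurisaki (2022) estimates the parameters of (1.1) in two steps. The noise parameter is estimated at rate $\sqrt n$ from the realized covariance of $Y$. This estimate is then inserted into the Kalman–Bucy filter, and the other parameters are estimated at rate $\sqrt{nh}$. The results cover every fixed $d_1$ and assume $nh^2\to0$. The first step uses no model for $X$, not even its dimension, and yet it is asymptotically as accurate as if $X$ were absent. We ask how far $nh^2\to0$ can be relaxed before every estimator loses this property.

For $d_2=1$ and uniformly bounded, uniformly stable stationary systems of arbitrary dimension, the answer is $h\log n\to0$. If $d_1\le d_n$ is known, it is $h\min(d_n,\log n)\to0$. For symmetric $a$, the minimax variance for $\sigma^2$ in the critical regime is asymptotically
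$$\frac{2\sigma^4}{n}\left\{1+\int_0^{\tau_n}\Big(\frac{te^t-\sinh t}{t^2}\Big)^2dt\right\},$$
where $\tau_n\asymp h\min(d_n,\log n)$ is given explicitly by a theta function.

Continuous observation of hidden linear systems is treated by Kutoyants (2004) and, with feedback, by Gaudlitz and Gökalp (2026). Schlemm and Stelzer (2012) treat state space models of fixed dimension sampled at a fixed step. For fully observed parametric diffusions, Kessler (1997) and Uchida and Yoshida (2012) relax $nh^2\to0$ to $nh^p\to0$ for any fixed $p$. These works concern fixed models. We know of no earlier necessary condition on the step in (1.1), nor of a formula for the loss when it fails.

Several of our tools come from elsewhere. Variances of estimated rational models were expressed through their poles and reproducing kernels by Xie and Ljung (2001) and Ninness and Hjalmarsson (2004). Finding a noise level by annihilating the signal goes back to Pisarenko (1973), and least favourable one-dimensional submodels to Stein (1956). The measure in Lemma 3.2 is the classical equilibrium measure of Zolotarev's problem, and the selection of points in Proposition 4.5 is of Fekete type; see Saff and Totik (1997).

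Section 2 states the results. Section 3 proves the lower bound, and Section 4 constructs an estimator that attains it. Section 5 treats $d_2>1$.

## 2 Notations, assumptions and main results

Until Section 5, let $d_2=1$ and $v=\sigma^2$. Fix $0<\kappa<M$, $Q>0$ and $0<v_-<v_+$. Our notation is as follows.

- For a matrix, the prime is the transpose and $\|\cdot\|$ is the operator norm.
- For a power series, $\|\cdot\|$ and $\langle\cdot,\cdot\rangle$ refer to its coefficients in $\ell^2$, and $\|\cdot\|_\infty$ is the supremum on the unit disc.
- $K(k)=\int_0^1\{(1-x^2)(1-k^2x^2)\}^{-1/2}dx$ and $K'(k)=K(\sqrt{1-k^2})$ are the complete elliptic integrals.
- $\vartheta(\alpha)=\sum_{j\in\mathbb Z}e^{-\alpha j^2}$.
- $C$ is a positive constant that may change from line to line. It never depends on $n$, $h$ or the dimension.

We make two assumptions.

**[H1]** $h=h_n\to0$ and $nh\to\infty$.

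**[H2]** $X$ is stationary and independent of $W^2$, $Y_0=0$, and
$$a+a'\ge2\kappa I,\quad \|a\|\le M,\quad\|b\|\le1,\quad\|c\|\le Q,\quad v_-\le v\le v_+ .$$

For $d\in\mathbb N\cup\{\infty\}$, let $\mathcal G_d$ be the set of systems $\theta=(a,b,c,v)$ of finite dimension $d_1\le d$ satisfying [H2]. Let $\mathcal S_d$ be the subset with $a=a'$. For a class $\mathcal C$ of systems, put
$$R_n(\mathcal C)=\inf_{\hat v}\sup_{\theta\in\mathcal C}\frac n{2v^2}E_\theta[(\hat v-v)^2],$$
where the infimum is over all estimators. Without a hidden process this risk tends to $1$.

Define
$$\varphi(t)=\frac12\int_{-1}^1(1+s)e^{st}ds=\frac{te^t-\sinh t}{t^2},\qquad \Phi(\tau)=1+\int_0^\tau\varphi(t)^2dt .$$
Then $\Phi$ is strictly increasing, $\Phi(\tau)\le e^{2\tau}$, and $\log\Phi(\tau)\sim2\tau$ as $\tau\to\infty$. For an arbitrary sequence $d_n\in\mathbb N\cup\{\infty\}$, set
$$\alpha_*=\frac{\pi K(\kappa/M)}{K'(\kappa/M)},\qquad \bar d_n=\min\Big(d_n,\frac{\log n}{4\alpha_*}\Big),\qquad\alpha_n=\frac{\log n}{4\bar d_n},\qquad \tau_n=\frac{2Mh\,\bar d_n}{\vartheta(\alpha_n)^2}.$$
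Since $1\le\vartheta(\alpha_n)\le\vartheta(\alpha_*)$, we have $\tau_n\asymp h\min(d_n,\log n)$.

**Theorem 2.1.** *Assume [H1]. For every $\epsilon\in(0,1)$,*
$$\liminf_{n\to\infty}\frac{R_n(\mathcal S_{d_n})}{\Phi((1-\epsilon)\tau_n)}\ge1 .$$
*This remains true for the subclass in which $a$ is diagonal with distinct entries, $b=I$, and $c$ has no zero entry.*

**Theorem 2.2.** *Assume [H1], and let $(\mathcal C_n,\bar\tau_n)$ be either*
$$(\mathcal S_{d_n},\ \tau_n)\qquad\text{or}\qquad\big(\mathcal G_{d_n},\ h\min(2Md_n,\,5M^2\kappa^{-1}\log n)\big).$$
*There are estimators $\hat v_n$ with the following properties.*

*(1) If $\bar\tau_n\to\tau\in[0,\infty)$, then for every continuous $f$ of polynomial growth,*
$$\sup_{\theta\in\mathcal C_n}\big|E_\theta[f(\sqrt n(\hat v_n-v)/v)]-E[f(\Xi)]\big|\to0,\qquad \Xi\sim\mathcal N(0,2\Phi(\tau)).$$

*(2) If $\bar\tau_n\to\infty$, then $\sup_{\theta\in\mathcal C_n}nE_\theta[(\hat v_n-v)^2]\le e^{(2+o(1))\bar\tau_n}$.*

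**Corollary 2.3.** *Assume [H1].*

*(1) If $\tau_n\to\tau<\infty$, then $R_n(\mathcal S_{d_n})\to\Phi(\tau)$. If $\tau_n\to\infty$, then $\log R_n(\mathcal S_{d_n})\sim2\tau_n$.*

*(2) If $d_n=o(\log n)$, then $\tau_n\sim2Mhd_n$, and (1) also holds for $\mathcal G_{d_n}$.*

*(3) For every sequence $d_n$ and for both classes, $R_n\to1$ if and only if $h\min(d_n,\log n)\to0$. Moreover, $R_n$ is bounded if and only if $h\min(d_n,\log n)$ is bounded.*

**Remark.** (1) The realized variance has bias asymptotic to $hE[(cX_0)^2]$. Thus $nh^2\to0$ is needed for that estimator, although the problem itself needs much less.

(2) The subclass in Theorem 2.1 satisfies the structural assumptions [A3] and [A4] of Kurisaki (2022). Controllability follows from the Vandermonde determinant. The Hamiltonian matrix has characteristic polynomial $\det(\lambda^2-a^2-c'c/v)$, so its eigenvalues are real with $|\lambda|\ge\kappa$.

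(3) For $d_n=\infty$, Jacobi's identity $K'=\frac\pi2\vartheta(\pi K/K')^2$ gives $\tau_n=Mh\log n/(4K)$, where $K=K(\kappa/M)$. If $h=\lambda\log\log n/\log n$, then
$$hR_n(\mathcal S_\infty)=(\log n)^{\lambda M/(2K)-1+o(1)}.$$
Hence for $\lambda>2K/M$, the noise variance cannot be estimated uniformly in mean square even at the drift rate $\sqrt{nh}$.

(4) We do not determine the exact constant for non-symmetric $a$ when $d_n$ is of order $\log n$ or larger. Our estimator uses $\kappa$, $M$ and $d_n$, and we do not study its computation or the estimation of $(a,b,c)$.

## 3 Proof of Theorem 2.1

Throughout the proofs, $n$ is large enough that $h$ is below a fixed small constant. All arguments also apply along subsequences.

Write
$$Z_j=h^{-1/2}(Y_{jh}-Y_{(j-1)h})=\sqrt v\,\varepsilon_j+V_j,\qquad V_j=h^{-1/2}\int_{(j-1)h}^{jh}cX_t\,dt.$$
The $\varepsilon_j$ are independent standard normal variables, independent of $V$. Let $\gamma_k=E[Z_jZ_{j+k}]$, and let $\Gamma=vI+\Gamma_V$ be the covariance matrix of $(Z_1,\dots,Z_n)$.

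By [H2], $\|e^{-at}\|\le e^{-\kappa t}$ and $P=E[X_0X_0']$ satisfies $\|P\|\le1/(2\kappa)$. Put $A=e^{-ha}$ and
$$\chi(x)=\frac{2(\cosh x-1)}{x^2},\qquad\psi(e^{-x})=\frac{x-1+e^{-x}}{\cosh x-1},\qquad\Lambda(f)=h\,c\,\chi(ha)f(A)Pc'.$$
Here $f=f(r)$ is any function analytic near the spectrum of $A$. Integrating $E[cX_t\,cX_0]=ce^{-a|t|}Pc'$ twice gives
$$\gamma_0=v+\Lambda(\psi),\qquad\gamma_k=\Lambda(r^k)\quad(k\ge1),\qquad|\Lambda(f)|\le Ch\|f(A)\|.\tag{3.1}$$
So recovering $v$ amounts to approximating $\psi$ on the spectrum of $A$ by a power series without constant term.

We use the variable $u=(1+r)/(1-r)$, which maps the unit disc onto the right half-plane. For $r=e^{-x}$ we have $u=\coth(x/2)$, and direct integration gives
$$\psi(r)=\frac{u^2-1}{2}\,x-(u-1)=\frac{u-1}2\int_{-1}^1\frac{1+s}{u-s}\,ds.\tag{3.2}$$

Let $D=\{z\in\mathbb C:\operatorname{Re}z\ge\kappa,\ |z|\le M\}$. This set contains the spectrum of $a$. For $z\in D$, put
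$$B_z(r)=\frac{e^{-hz}-r}{1-e^{-hz}r}=\frac{1-yu}{1+yu},\qquad y=\tanh(hz/2).$$
A *product* is a function $B=\prod_{j=1}^NB_{z_j}$, where the multiset $\{z_j\}\subset D$ is closed under conjugation. It is a Blaschke product with real coefficients. Its *length* is $t(B)=h\sum_jz_j$, so $N\le t(B)/(\kappa h)$.

We write $B[u]$ for $B$ as a function of $u$, and set $J_\tau[u]=e^{-\tau u}$. When $B$ is a product or $B=J_\tau$, define
$$\mathsf k_s^B(u)=\frac{1-B[u]/B[s]}{u-s},\qquad F_B(u)=\frac12\int_{-1}^1(1+s)\,\mathsf k_s^B(u)\,ds,$$
$$w_B(r)=(u-1)F_B(u)=\sum_{k\ge1}w_{B,k}r^k,\qquad\Phi_B=1+\tfrac12\|w_B\|^2 .$$
Let $H^2$ be the Hardy space of the right half-plane, with $\|F\|_{H^2}^2=\frac1{2\pi}\int|F(i\omega)|^2d\omega$. A change of variables gives $\|w_B\|^2=2\|F_B\|^2_{H^2}$, and the same identity holds for differences.

**Lemma 3.1.** *Let $B$ be a product of length $t$.*

*(1) $e^{-t}\le B[s]\le e^t$ for $-1\le s\le1$.*

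*(2) $\psi-w_B=B\psi_B$, where $\psi_B$ is analytic near $e^{-hD}$ and $\|\psi_B(A)\|\le Ce^t$ under [H2].*

*(3) $\Phi((1-Ch^2)t)\le\Phi_B\le\Phi((1+Ch^2)t)$. Also, $\Phi_{J_\tau}=\Phi(\tau)$, and $\tau\mapsto w_{J_\tau}$ is continuous in $\ell^2$.*

*Proof.* (1) The function $\beta(s)=-\log B[s]$ is real and odd on $[-1,1]$, and $\beta(1)=t$. Since $2y_j=hz_j+O(h^3)$,
$$\beta'(s)=\sum_j\frac{2y_j}{1-y_j^2s^2}=t+O(Nh^3)=t(1+O(h^2)).\tag{3.3}$$
Thus $\beta$ is nondecreasing and $|\beta|\le t$.

(2) By (3.2), the identity holds with
$$\psi_B=\frac12\int_{-1}^1(1+s)e^{\beta(s)}\frac{1-1/u}{1-s/u}\,ds.$$
At $r=A$, the function $1/u$ becomes $(I-A)(I+A)^{-1}$, whose norm is at most $Ch$. This gives the bound.

(3) Since $1/B[s]=B[-s]$, the function $\mathsf k^B_s$ is, for $s<0$, the reproducing kernel of $H^2\ominus BH^2$ at $-s$. Hence for $s,s'<0$,
$$\langle \mathsf k^B_s,\mathsf k^B_{s'}\rangle_{H^2}=\mathsf k^B_s(-s')=\frac{e^{\beta(s)+\beta(s')}-1}{s+s'}.$$
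Both sides are analytic in $(s,s')\in[-1,1]^2$, so the identity holds on this square.

By (3.3), $\beta(s)+\beta(s')=\beta(s)-\beta(-s')=(s+s')t'$ for some $t'=t'(s,s')$ with $|t'-t|\le Ch^2t$. The inner product therefore equals $\int_0^{t'}e^{(s+s')x}dx$, which increases with $t'$. Integration against the nonnegative weight $(1+s)(1+s')/4$ gives the two inequalities.

Finally, $F_{J_\tau}(u)=\int_0^\tau e^{-ux}\varphi(x)\,dx$. The last two claims follow from Plancherel's theorem. ∎

Next we choose the eigenvalues of the least favourable systems. For $x,z>0$, let
$$g(x,z)=\log\Big|\frac{x+z}{x-z}\Big|,\qquad U^\nu(x)=\int g(x,z)\,\nu(dz).$$
The function $g(\cdot,z)$ increases on $(0,z)$, decreases on $(z,\infty)$, and is convex on both intervals. For $x,z\in[\kappa,M]$,
$$|B_z(e^{-hx})|=\frac{\sinh(h|x-z|/2)}{\sinh(h(x+z)/2)}\in\big[e^{-g(x,z)-Ch^2},\ e^{-g(x,z)}\big].\tag{3.4}$$

For $\alpha\ge\alpha_*$, let $m\in[\kappa,M)$ be the unique solution of $\pi K(m/M)/K'(m/M)=\alpha$. Define
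$$\nu_\alpha(dz)=\frac{M}{K'(m/M)}\,\frac{1_{(m,M)}(z)\,dz}{\sqrt{(z^2-m^2)(M^2-z^2)}} .$$

**Lemma 3.2.** *$\nu_\alpha$ is a probability measure with mean $M/\vartheta(\alpha)^2$, and $U^{\nu_\alpha}=\alpha$ on $[m,M]$.*

*Proof.* The substitution $z^2=M^2-(M^2-m^2)x^2$ shows that the mass is $1$. The mean is $\pi M/(2K')$, which equals $M/\vartheta(\alpha)^2$ by Jacobi's identity.

Suppose $\nu$ has a density $f$ that is smooth on $(m,M)$, with at most inverse square root singularities at the endpoints. Then $U^\nu$ is continuous, $U^\nu(0)=0$, and for $x\ne m,M$,
$$(U^\nu)'(x)=\text{p.v.}\int_m^M\frac{2zf(z)}{z^2-x^2}\,dz.\tag{3.5}$$
The Hilbert transform of the arcsine law, written in the variable $z^2$, is
$$\text{p.v.}\int_m^M\frac{2z\,dz}{(z^2-x^2)\sqrt{(z^2-m^2)(M^2-z^2)}}=\begin{cases}\pi\{(m^2-x^2)(M^2-x^2)\}^{-1/2},&0<x<m,\\0,&m<x<M.\end{cases}\tag{3.6}$$
So $U^{\nu_\alpha}$ is constant on $[m,M]$. Integrating over $(0,m)$ shows that the constant is $\pi K/K'=\alpha$. ∎

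**Lemma 3.3.** *Suppose $\bar d_n\to\infty$, and fix $0<\delta<\min(1/2,1/\alpha_*)$. For large $n$ there are $N\le\bar d_n$ points $z_1^0<\dots<z_N^0$ in $(\kappa,M)$ such that*
$$\max_i\sum_{j\ne i}g(z_i^0,z_j^0)\le\frac{1-\delta}4\log n,\qquad 2h\sum_jz_j^0\ge\frac{1-\delta-o(1)}{\vartheta(1/\delta)^2}\,\tau_n .$$
*Their distances from each other and from $\{\kappa,M\}$ are at least $C_\delta^{-1}(\log n)^{-2}$.*

*Proof.* Let $\alpha=\min(\alpha_n,1/\delta)$ and $N+1=\lfloor(1-\delta)\bar d_n\rfloor$. For $0\le j\le N+1$, let $z_j^0$ be the $j/(N+1)$ quantile of $\nu_\alpha$, with $z^0_0=m$ and $z^0_{N+1}=M$.

By monotonicity, $g(z_i^0,z_j^0)$ is at most the $\nu_\alpha$-average of $g(z_i^0,\cdot)$ over $[z^0_{j-1},z^0_j]$ if $j>i$, and over $[z^0_j,z^0_{j+1}]$ if $j<i$. Summing gives the bound $(N+1)\alpha\le(1-\delta)\bar d_n\alpha_n$, which is the first claim.

Next, $\sum_{j=1}^Nz_j^0\ge(N+1)M/\vartheta(\alpha)^2-M$ and $\vartheta(\alpha)\le\vartheta(\alpha_n)\vartheta(1/\delta)$. This gives the second claim.

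Finally, $\alpha\in[\alpha_*,1/\delta]$, so $\nu_\alpha(I)\le C_\delta|I|^{1/2}$ for every interval $I$. Since $N\le C\log n$, the spacing bound follows. ∎

**Proof of Theorem 2.1.** We use the van Trees inequality (Gill and Levit 1995) with a squared cosine prior. For a smooth nondegenerate Gaussian family indexed by $|v-v_0|\le\eta$, with Fisher information $I_n(v)$, it states that every estimator satisfies
$$\sup_vE_v[(\hat v-v)^2]\ge\Big(\sup_vI_n(v)+\pi^2/\eta^2\Big)^{-1}.\tag{3.7}$$
Fix $v_0\in(v_-,v_+)$, and let a dot denote differentiation in $v$ along a curve of systems. Since $\Gamma\ge vI$,
$$I_n(v)=\tfrac12\operatorname{Tr}[(\Gamma^{-1}\dot\Gamma)^2]\le\frac n{2v^2}\Big(\dot\gamma_0^2+2\sum_{k\ge1}\dot\gamma_k^2\Big).\tag{3.8}$$

If $\tau_n\to0$, keep a one-dimensional hidden system fixed and take $\eta=n^{-1/4}$. Then (3.7) and (3.8) give $\liminf R_n\ge1$, as required.

By passing to subsequences, we may now assume $\inf_n\tau_n>0$. Then $\bar d_n\to\infty$ and $1/h\le C\log n$. Choose $\delta$ in Lemma 3.3 so that $(1-\delta)/\vartheta(1/\delta)^2>1-\epsilon$. Constants below may depend on $\delta$ and on $\inf_n\tau_n$.

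*Step 1: a box of systems.* Let $\mu^0=hQ^2/(4MN)$, and consider the open box
$$|z_j-z_j^0|<(\log n)^{-3},\qquad\mu^0/2<\mu_j<2\mu^0\qquad(1\le j\le N).$$
To a point of the box we attach the system
$$a=\operatorname{diag}(z_j),\qquad b=I,\qquad c_j=\{2z_j\mu_j/(h\chi(hz_j))\}^{1/2}.$$
Since $\chi\ge1$ on the real line, $\|c\|\le Q$. So the system belongs to the subclass in the theorem. With $\rho_j=e^{-hz_j}$, we have $\Lambda(f)=\sum_j\mu_jf(\rho_j)$.

Put $B=\prod_jB_{z_j}^2$ and $\Pi_j=\prod_{i\ne j}B_{z_i}(\rho_j)^2$. Within the box, each $g(z_i,z_j)$ varies by $O(1/\log n)$. Hence Lemma 3.1(3), Lemma 3.3 and (3.4) give, uniformly on the box and for large $n$,
$$\Phi_B\ge\Phi((1-\epsilon)\tau_n),\qquad\Pi_j\ge n^{-(1-\delta)/2-o(1)}.\tag{3.9}$$

*Step 2: the least favourable direction.* The function $w_B$ is rational, vanishes at $0$, and is finite at $\infty$. Its only poles are the points $1/\rho_j$, and they have order at most two. Therefore the partial fraction expansion
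$$\sum_j\Big\{\dot\mu_j\frac{\rho_jr}{1-\rho_jr}+\mu_j\dot\rho_j\frac r{(1-\rho_jr)^2}\Big\}=-\frac{w_B(r)}{2\Phi_B}\tag{3.10}$$
defines a unique smooth real vector field $(\dot\mu,\dot\rho)$ on the box. We follow its integral curve, with $v$ as time, starting at $v=v_0$ from $z_j=z_j^0$, $\mu_j=\mu^0$.

Comparing coefficients in (3.10) gives $\dot\gamma_k=-w_{B,k}/(2\Phi_B)$ for $k\ge1$. More generally, for real $f$ with $f(0)=0$ and $\|f\|<\infty$,
$$\dot\Lambda(f):=\sum_j\{\dot\mu_jf(\rho_j)+\mu_j\dot\rho_jf'(\rho_j)\}=-\frac{\langle f,w_B\rangle}{2\Phi_B}.\tag{3.11}$$
By Lemma 3.1(2), $\psi-w_B$ vanishes to second order at each $\rho_j$. Hence
$$\dot\gamma_0=1+\dot\Lambda(\psi)=1+\dot\Lambda(w_B)=1/\Phi_B.$$
Now (3.8) and (3.9) yield
$$I_n(v)\le\frac n{2v^2\Phi_B}\le\frac n{2v^2\Phi((1-\epsilon)\tau_n)}.\tag{3.12}$$

*Step 3: the curve is long enough.* Since $\|w_B\|\le2\Phi_B$, (3.11) gives $|\dot\Lambda(f)|\le\|f\|_\infty$. Let $f_j(r)=r\prod_{i\ne j}B_{z_i}(r)^2$. Taking $f=f_jB_{z_j}$ and using $|B_{z_j}'(\rho_j)|=(1-\rho_j^2)^{-1}$, we obtain
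$$|\mu_j\dot\rho_j|\le Ch/\Pi_j.$$
The spacing of the points gives $|f_j'(\rho_j)/f_j(\rho_j)|\le Ch^{-1}(\log n)^3$. Taking $f=f_j$, we then obtain
$$|\dot\mu_j|\le C(\log n)^3/\Pi_j.$$
Since $\dot\rho_j=-h\rho_j\dot z_j$ and $1/\mu^0\le C(\log n)^2$, (3.9) shows that
$$|\dot z_j|+|\dot\mu_j|/\mu^0\le n^{(1-\delta)/2+o(1)}.$$

Take $\eta=n^{-1/2+\delta/4}$. For $|v-v_0|\le\eta$, the coordinates $z_j$ and $\mu_j/\mu^0$ move by at most $n^{-\delta/4+o(1)}$. So the curve stays in a compact part of the box and exists on this whole interval.

Finally, $\Phi(\tau_n)\le e^{2\tau_n}=n^{o(1)}$, because $h\to0$. Hence $\eta^{-2}=n^{1-\delta/2}$ is negligible compared with the last expression in (3.12). The theorem follows from (3.7). ∎

## 4 Proof of Theorem 2.2

Let $\hat\gamma_k=n^{-1}\sum_{j=1}^{n-k}Z_jZ_{j+k}$, and put
$$T_B=\hat\gamma_0-\sum_{k=1}^{n-1}w_{B,k}\hat\gamma_k,\qquad\xi_B=T_B-E[T_B].$$
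By (3.1) and Lemma 3.1(2), $T_B$ is nearly unbiased for $v$ whenever $B(A)$ is small. Since $A$ is unknown, we must choose $B$ from the data. We show that the choice costs nothing asymptotically, because products of nearly the same length have nearly the same fluctuation $\xi_B$.

**Lemma 4.1.** *Let $q=(1-\kappa/(4M))^{1/2}$. Under [H2], $\|B_M(A)\|\le q$. Also, $|B_M(e^{-hz})|\le q$ for $z\in D$.*

*Proof.* Let $\rho=e^{-hM}$. For every vector $x$,
$$|(I-\rho A)x|^2-|(\rho I-A)x|^2=(1-\rho^2)(|x|^2-|Ax|^2)\ge\kappa Mh^2|x|^2,$$
while $|(I-\rho A)x|\le2Mh|x|$. This proves the first claim. The same computation applies to the scalar $A=e^{-hz}$. ∎

Let $\mathcal B(\tau)$ be the set of products with $\tau\le t(B)\le\tau+Mh$.

**Lemma 4.2.** *The following hold with constants independent of $\tau\ge0$.*

*(1) $\|w_B-w_{J_\tau}\|\le C(1+\tau)e^\tau h^{1/4}$ for all $B\in\mathcal B(\tau)$.*

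*(2) The logarithm of the $\epsilon$-covering number of $\{w_B:B\in\mathcal B(\tau)\}$ in $\ell^2$ is at most*
$$C\{1+\tau+\log(1/h)+\log_+(1/\epsilon)\}^2.$$

*Proof.* For two functions $B$ and $\tilde B$,
$$|\mathsf k_s^B(i\omega)-\mathsf k_s^{\tilde B}(i\omega)|=\frac{\big|B[i\omega]/B[s]-\tilde B[i\omega]/\tilde B[s]\big|}{(\omega^2+s^2)^{1/2}}.\tag{4.1}$$
The $L^2(d\omega)$ norm of $(\omega^2+s^2)^{-1/2}$ is $C|s|^{-1/2}$, which is integrable over $s\in[-1,1]$.

(1) For $|u|\le h^{-1/2}$,
$$\log B[u]=-t(B)u+O\big(Nh^3(|u|+|u|^3)\big)=-\tau u+O\big((1+\tau)h^{1/2}\big).$$
Take $\tilde B=J_\tau$. By Lemma 3.1(1), the numerator in (4.1) is at most $C(1+\tau)e^\tau h^{1/2}$ for $|\omega|\le h^{-1/2}$, and at most $Ce^\tau$ for all $\omega$. Thus
$$\|\mathsf k_s^B-\mathsf k_s^{J_\tau}\|_{H^2}\le C(1+\tau)e^\tau h^{1/2}|s|^{-1/2}+Ce^\tau h^{1/4}.$$
Integration in $s$ proves (1).

(2) Let $B,\tilde B\in\mathcal B(\tau)$. Then
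$$|1/B[s]-1/\tilde B[s]|\le Ce^{2\tau}\|B-\tilde B\|_\infty .$$
For $s\ge0$ this follows from Lemma 3.1(1), and for $s<0$ from $1/B[s]=B[-s]$. So (4.1) gives
$$\|w_B-w_{\tilde B}\|\le Ce^{2\tau}\|B-\tilde B\|_\infty.\tag{4.2}$$

Put $\zeta=B_M(r)$ and $\zeta_j=B_M(e^{-hz_j})$. On the unit circle,
$$B=\prod_{j=1}^N\frac{\zeta-\zeta_j}{1-\zeta_j\zeta}=\zeta^N\exp\Big\{\sum_{l\ge1}\frac{e_l}l(\zeta^l-\zeta^{-l})\Big\},\qquad e_l=\sum_j\zeta_j^l.$$
The $e_l$ are real, so the exponent is purely imaginary. Moreover $N\le N_0=C(1+\tau)/h$, and $|e_l|\le N_0q^l$ by Lemma 4.1.

Given $\eta\le1/2$, let $l_0=\lceil C\log(N_0/\eta)\rceil$. Specify $N$, and specify $e_1,\dots,e_{l_0}$ to within $\eta/l_0$. This determines $B$ to within $C\eta$ in $\|\cdot\|_\infty$, and there are at most $\exp\{C\log^2(N_0/\eta)\}$ choices. Together with (4.2), this proves (2). ∎

Call $\tau$ *admissible* for a class $\mathcal C\subset\mathcal G_\infty$ if, for any two systems in $\mathcal C$, there is a product $B$ with
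$$t(B)\le\tau,\qquad\|B(A)\|\le n^{-1/2},\qquad\|B(\tilde A)\|\le n^{-1/2},$$
where $A$ and $\tilde A$ are the matrices $e^{-ha}$ of the two systems. By Lemma 4.1, we may multiply $B$ by a power of $B_M$ so that it lies in $\mathcal B(\tau)$. Hence any two of the sets
$$\mathcal B_\theta=\{B\in\mathcal B(\tau):\|B(e^{-ha})\|\le n^{-1/2}\},\qquad\theta\in\mathcal C,$$
intersect. Our estimator is
$$\hat v_n=\inf_{\tilde\theta\in\mathcal C}\ \sup_{B\in\mathcal B_{\tilde\theta}}T_B.\tag{4.3}$$
The norms $\|w_B\|$ are bounded on $\mathcal B(\tau)$. So $\hat v_n$ is a Lipschitz function of $(\hat\gamma_k)$, and in particular it is measurable.

**Proposition 4.3.** *If $\tau$ is admissible for $\mathcal C$, then for all $\theta\in\mathcal C$ and $p\ge2$,*
$$\sqrt n\,\|\hat v_n-v-\xi_{J_\tau}\|_{L^p}\le C_p(1+\tau)^3e^\tau\{h^{1/5}+(nh)^{-1/2}\}.$$

*Proof.* Taking $\tilde\theta=\theta$ in (4.3) gives $\hat v_n\le\sup_{B\in\mathcal B_\theta}T_B$. Since every $\mathcal B_{\tilde\theta}$ meets $\mathcal B_\theta$, we also have $\hat v_n\ge\inf_{B\in\mathcal B_\theta}T_B$. Therefore
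$$|\hat v_n-v-\xi_{J_\tau}|\le\sup_{B\in\mathcal B_\theta}|E[T_B]-v|+\sup_{B\in\mathcal B(\tau)}|\xi_B-\xi_{J_\tau}|.\tag{4.4}$$

We first bound the bias. By (3.1),
$$E[T_B]-v=\Lambda(\psi-w_B)+\sum_{k\ge1}\min(k/n,1)\,w_{B,k}\gamma_k.$$
For $B\in\mathcal B_\theta$, Lemma 3.1(2) bounds the first term by $Che^\tau n^{-1/2}$. We have $|\gamma_k|\le Che^{-\kappa hk}$ for $k\ge1$, and $\|w_B\|\le C(1+\tau)e^\tau$ by Lemmas 3.1(3) and 4.2(1). By the Cauchy–Schwarz inequality, the sum is at most $C(1+\tau)e^\tau/(n\sqrt h)$.

We now bound the fluctuation. The covariance bounds give
$$\|\Gamma_V\|\le C,\qquad\operatorname{Tr}\Gamma_V\le Cnh.\tag{4.5}$$
For a symmetric matrix $H$, $\operatorname{Var}(Z'HZ)=2\operatorname{Tr}[(H\Gamma)^2]\le C\operatorname{Tr}H^2$. Hence, for any real coefficients $x_k$,
$$n\operatorname{Var}\Big(\sum_{k\ge0}x_k\hat\gamma_k\Big)\le C\sum_{k\ge0}x_k^2.\tag{4.6}$$

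We use two standard facts about the Orlicz norm $\|\cdot\|_{\exp}$ associated with $e^x-1$, which dominates every $L^p$ norm up to a constant.

- A centred quadratic form $\xi$ in Gaussian variables satisfies $\|\xi\|_{\exp}\le C\|\xi\|_{L^2}$. This follows from hypercontractivity (Janson 1997, Chapter 5).
- If a separable process satisfies $\|\xi_s-\xi_t\|_{\exp}\le d(s,t)$ on a space of diameter $\Delta$ with covering numbers $N(\epsilon)$, then $\|\sup_{s,t}|\xi_s-\xi_t|\|_{\exp}\le C\int_0^\Delta\log(1+N(\epsilon))\,d\epsilon$ (van der Vaart and Wellner 1996, Corollary 2.2.5).

Apply them to $\sqrt n\,\xi_B$ on $\mathcal B(\tau)\cup\{J_\tau\}$, with the metric $C\|w_B-w_{\tilde B}\|$. By (4.6) and Lemma 4.2,
$$\sqrt n\,\Big\|\sup_{B\in\mathcal B(\tau)}|\xi_B-\xi_{J_\tau}|\Big\|_{L^p}\le C_p(1+\tau)e^\tau h^{1/4}\{1+\tau+\log(1/h)\}^2.$$
Inserting both bounds in (4.4) completes the proof. ∎

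It remains to find admissible values of $\tau$. The sharp value for symmetric systems comes from the following extremal problem.

**Lemma 4.4.** *Let $\nu$ be a finite measure on $[\kappa,M]$ with $U^\nu\le1$ on its support. Then its mass $|\nu|$ is at most $1/\alpha_*$. If $|\nu|\le1/\alpha$ for some $\alpha\ge\alpha_*$, then*
$$\int x\,\nu(dx)\le\frac M{\alpha\vartheta(\alpha)^2}.$$

*Proof.* The bound $U^\nu\le1$ extends to the gaps of the support by the convexity of $g(\cdot,z)$. It extends beyond the convex hull of the support by monotonicity. By Lemma 3.2,
$$\alpha_*|\nu|=\int U^{\nu_{\alpha_*}}d\nu=\int U^\nu d\nu_{\alpha_*}\le1.$$

Let $[m,M]$ be the support of $\nu_\alpha$, and define
$$\lambda(dz)=\frac1\pi\sqrt{\frac{z^2-m^2}{M^2-z^2}}\;1_{(m,M)}(z)\,dz.$$
Write $z^2-m^2=(z^2-x^2)+(x^2-m^2)$ and use (3.5) and (3.6). This gives
$$(U^\lambda)'(x)=1-\sqrt{\frac{m^2-x^2}{M^2-x^2}}\quad\text{on }(0,m),\qquad (U^\lambda)'(x)=1\quad\text{on }(m,M).$$
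So there is $c_0\ge0$ such that $x\le c_0+U^\lambda(x)$ on $[0,M]$, with equality on $[m,M]$. Consequently,
$$\int x\,d\nu\le c_0|\nu|+\int U^\nu d\lambda\le\frac{c_0}\alpha+|\lambda|.$$
For $\nu=\nu_\alpha/\alpha$, both inequalities are equalities. Hence the right-hand side equals $M/(\alpha\vartheta(\alpha)^2)$. ∎

**Proposition 4.5.** *In both cases of Theorem 2.2, there are values $\tau_n^+=(1+o(1))\bar\tau_n$ that are admissible for $\mathcal C_n$.*

*Proof.* Consider first two systems in $\mathcal G_{d_n}$. The product over all eigenvalues of both drift matrices, counted with multiplicity, has length at most $2Mhd_n$. It annihilates $A$ and $\tilde A$ by the Cayley–Hamilton theorem. Alternatively, take $B=B_M^N$ with $N=\lceil4M\kappa^{-1}\log n\rceil$. It satisfies the required bounds by Lemma 4.1, and its length is at most $5M^2\kappa^{-1}h\log n$. So $\bar\tau_n$ itself is admissible.

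Now consider two systems in $\mathcal S_{d_n}$. Let $\mathcal E\subset[\kappa,M]$ be the union of their spectra, and let $L=\frac12\log n$. Choose $S\subset\mathcal E$ to maximize
$$L\cdot\#S-\sum_{z,z'\in S,\ z<z'}g(z,z').$$
Adding a point cannot increase this quantity, so $\sum_{z\in S}g(x,z)\ge L$ for $x\in\mathcal E\setminus S$. By (3.4), the product $B=\prod_{z\in S}B_z$ satisfies $|B(e^{-hx})|\le n^{-1/2}$ on $\mathcal E$. The matrices are symmetric, so this gives the required norm bounds.

Removing a point cannot increase the quantity either. Hence
$$\#S\le2d_n,\qquad\sum_{z'\in S\setminus\{z\}}g(z,z')\le L\quad(z\in S).\tag{4.7}$$
It suffices to show that $h\sum_{z\in S_n}z\le(1+o(1))\tau_n$ for every sequence of finite sets $S_n\subset[\kappa,M]$ satisfying (4.7).

Passing to a subsequence, assume $\alpha_n\to\alpha\in[\alpha_*,\infty]$. If $\alpha=\infty$, then $\tau_n\sim2Mhd_n$, and the claim follows from $\#S_n\le2d_n$.

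Suppose $\alpha<\infty$. Since $g$ is bounded below by a positive constant on $[\kappa,M]^2$, the measures $\nu^n=L^{-1}\sum_{z\in S_n}\delta_z$ have bounded mass. We may assume that they converge weakly to a measure $\nu$.

Each $x$ in the support of $\nu$ is a limit of points $x_n\in S_n$. By (4.7),
$$\int\min\{g(x_n,z),R\}\,\nu^n(dz)\le1+R/L.$$
Letting $n\to\infty$ and then $R\to\infty$ gives $U^\nu(x)\le1$.

By (4.7) and Lemma 4.4,
$$|\nu|\le\min\Big(\liminf_{n}\frac{4d_n}{\log n},\ \frac1{\alpha_*}\Big)=\frac1\alpha.$$
A second application of Lemma 4.4 gives
$$\lim_n\frac1L\sum_{z\in S_n}z\le\frac M{\alpha\vartheta(\alpha)^2}=\lim_n\frac{\tau_n}{hL}.\qquad∎$$

**Proof of Theorem 2.2.** Use the estimator (4.3) with the admissible value $\tau_n^+$. By (4.6) and Lemma 3.1(3),
$$nE\big[\xi_{J_{\tau_n^+}}^2\big]\le C\Phi(\tau_n^+)\le Ce^{2\tau_n^+}.$$
Together with Proposition 4.3, this proves (2).

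For (1), put $w=w_{J_\tau}$ and
$$\Xi_n=\frac1{\sqrt n}\Big\{\sum_{j=1}^n(\varepsilon_j^2-1)-\sum_{k=1}^{n-1}w_k\sum_{j=1}^{n-k}\varepsilon_j\varepsilon_{j+k}\Big\}.$$
For each fixed $k\ge0$, (4.5) gives
$$\operatorname{Var}\Big(\sum_j(Z_jZ_{j+k}-v\varepsilon_j\varepsilon_{j+k})\Big)\le C(\operatorname{Tr}\Gamma_V+\operatorname{Tr}\Gamma_V^2)\le Cnh.$$
We have $w_{J_{\tau_n^+}}\to w$ in $\ell^2$. Inequality (4.6), which also holds with $\varepsilon$ in place of $Z$, therefore makes the contribution of large lags uniformly small. It follows that $\sqrt n\,\xi_{J_{\tau_n^+}}-v\Xi_n\to0$ in $L^2$, uniformly in $\theta$.

This difference is a centred Gaussian quadratic form, so the convergence holds in every $L^p$. By Proposition 4.3,
$$\sup_{\theta\in\mathcal C_n}\|\sqrt n(\hat v_n-v)-v\Xi_n\|_{L^p}\to0.\tag{4.8}$$

The law of $\Xi_n$ does not depend on $\theta$, and each of its moments is bounded in $n$. Truncating in $k$ and applying the central limit theorem for finitely dependent sequences shows that
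$$\Xi_n\xrightarrow{d}\mathcal N(0,2+\|w\|^2)=\mathcal N(0,2\Phi(\tau)).$$
Together with (4.8), this proves (1). ∎

**Proof of Corollary 2.3.** For (1), combine Theorem 2.2, using $f(x)=x^2$, with Theorem 2.1, and let $\epsilon\to0$.

If $d_n=o(\log n)$, then $\alpha_n\to\infty$. Both choices of $\bar\tau_n$ are then asymptotic to $2Mhd_n$. Since $\mathcal S_{d_n}\subset\mathcal G_{d_n}$, (2) follows.

In general, both choices of $\bar\tau_n$ have the order of $h\min(d_n,\log n)$. Moreover $\Phi(0)=1$, $\Phi(\tau)>1$ for $\tau>0$, and $\Phi(\tau)\to\infty$. Applying the two theorems along subsequences gives (3). ∎

## 5 Multi-dimensional observations

Let $d_2$ be arbitrary and fixed, and put $\Sigma=\sigma\sigma'$. In [H2], replace the condition on $v$ by $v_-I\le\Sigma\le v_+I$.

**Theorem 5.1.** *Assume [H1] and $h\min(d_n,\log n)\to0$. There are estimators $\hat\Sigma_n$ such that*
$$\sqrt n\Big\{\hat\Sigma_n-\frac1{nh}\sum_{j=1}^n(\sigma\Delta_jW^2)(\sigma\Delta_jW^2)'\Big\}\to0$$
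*in $L^p$ for every $p<\infty$, uniformly over systems satisfying [H2] with $d_1\le d_n$. Here $\Delta_jW^2=W^2_{jh}-W^2_{(j-1)h}$.*

*Proof.* For a unit vector $e$, the process $e'Y$ comes from a system in $\mathcal G_{d_n}$, with $v=e'\Sigma e$ and $\sqrt v\,\varepsilon_j=h^{-1/2}e'\sigma\Delta_jW^2$. Apply (4.8) with $\tau=0$, for which $w=0$. The estimator $\hat v_n(e)$ based on $e'Y$ then differs from $(nh)^{-1}\sum_j(e'\sigma\Delta_jW^2)^2$ by $o(n^{-1/2})$ in $L^p$, uniformly.

With $e_i$ the standard basis, set $(\hat\Sigma_n)_{ii}=\hat v_n(e_i)$ and, for $i\ne j$,
$$(\hat\Sigma_n)_{ij}=\hat v_n\big((e_i+e_j)/\sqrt2\big)-\tfrac12\{\hat v_n(e_i)+\hat v_n(e_j)\}.$$
The claim follows by polarization. ∎

The first step of Kurisaki (2022) rests on the same approximation for the realized covariance, which Lemma 3.4 of that paper gives under $nh^2\to0$. Theorem 5.1 provides it under [H1] alone in every fixed dimension, and under the additional condition $h\log n\to0$ in all dimensions at once. By Corollary 2.3(3), its condition $h\min(d_n,\log n)\to0$ cannot be weakened, already for $d_2=1$.
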